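\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Matched Filter for Receptive Field Normalization with Application to Convolutional Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receptive field normalization divides each sample of a signal $y$ by its local root mean square $\sigma_y=\sqrt{h*y^2}$, so that weak and strong events can share one threshold. It also distorts the events. We ask which linear filter, applied after normalization, responds to a given pulse $d$ more strongly than to any other signal. For every symmetric unimodal window on the line, we prove that such a filter exists and is unique up to scale. It is $d\,\sigma_d^3$, the pulse multiplied by the cube of its own local envelope. Existence is a borderline phenomenon. For every window we characterize the exponents $q$ for which local $\ell_q$ normalization admits matched filters. For a rectangular window in $n$ dimensions the condition is $q\ge2^n$, so the root mean square is exactly critical on the line. We also prove that the deficit in the filter's response is equivalent to the deficit in an average of windowed correlation coefficients. This gives a one-step support recovery guarantee for the exact normalization, which allows noise, overlapping pulses and unbounded amplitude ratios. A by-product is a power-mean inequality for the spectral radius that interpolates between two inequalities of Friedland and Karlin.
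\end{abstract}

\section{Introduction}

Sparse coding explains a signal as a combination of a few atoms from a dictionary. The quickest way to look for these atoms is to correlate the signal with each of them and apply a threshold. The justification is the Cauchy--Schwarz inequality: among all signals of a given energy, the one that correlates best with an atom $d$ is a multiple of $d$. In this sense an atom is its own matched filter \cite{Turin}.

One threshold cannot serve events of very different strengths. Pereg, Cohen and Vassiliou \cite{PCV} therefore first divide each sample by the root of the energy in a window around it. They call this receptive field normalization (RFN), and they report good approximations of seismic reflectivity after very few iterations.

Each sample has its own divisor, so RFN changes the shape of a pulse. The algorithm of \cite{PCV} still correlates with the original atoms, and its analysis treats the divisor as constant along an atom, which the authors acknowledge to be an approximation. When they train the filters instead, one of their experiments yields a kernel that is narrower than the true wavelet and has weaker side lobes \cite[Sec.~VII]{PCV}.

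This suggests a question that, to our knowledge, has not been asked: \emph{what is the matched filter after RFN?} It is not evident that there is one. A linear filter can peak at a normalized pulse only if that pulse lies on the boundary of the convex hull of all normalized signals, and these signals no longer form a sphere.

Our main contribution is the following inequality. For every symmetric unimodal window $h$ and all signals $d,y$,
\begin{equation}\label{main}
\sum_k d[k]\,\sigma_d^3[k]\,\frac{y[k]}{\sigma_y[k]}\ \le\ \sum_k d^2[k]\,\sigma_d^2[k],
\end{equation}
where $\sigma_y=\sqrt{h*y^2}$. Equality holds at $y=d$, and for a pulse with connected support no other filter, up to scale, peaks there. For a rectangular window wide enough to cover both signals, (\ref{main}) is the Cauchy--Schwarz inequality. We then determine exactly which windows and exponents admit such a result, prove a two-sided stability estimate, and derive a support recovery guarantee that needs no approximation of the divisor. The new filter has the same length as the atom, so detection costs no more than before.

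Section~\ref{s2} reviews earlier work and Section~\ref{s3} states the problem. Section~\ref{s4} gives the filter and the theorems. Section~\ref{s5} works through examples, and Section~\ref{s6} concludes. The proofs are in the appendices.

\section{Background and Related Work}\label{s2}

\subsection{Thresholding in Convolutional Sparse Coding}
A convolutional dictionary consists of all shifts of a few filters. Let $\mu$ be its mutual coherence and $s$ the largest number of nonzero weights in a stripe \cite{PSE}. Without noise, plain thresholding recovers the support if
\begin{equation}\label{old}
s<\frac12\Big(1+\frac1\mu\,\frac{|x|_{\min}}{|x|_{\max}}\Big),
\end{equation}
see \cite{PRE,PG}. The theorems of \cite{PCV} replace the global amplitude ratio by a local one, and remove it when $s=1$. Their proofs use assumptions A1--A3 of \cite[App.~A]{PCV}, the first of which is the constancy of the divisor. Section~\ref{s5a} shows that without this assumption the conclusion can fail even for a single noise-free atom.

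\subsection{Local Normalization}
RFN is the RMS form of automatic gain control in seismic processing \cite{Yilmaz}. Division by a running absolute mean is also common \cite{Bensen}. Related operations are local contrast normalization in vision \cite{Jarrett} and divisive normalization in neuroscience \cite{CH}. The Jacobian and the inverse of divisive normalization are studied in \cite{MG}. We know of no earlier description of the global maximizer of a linear filter that follows a sliding-window normalization.

\subsection{Inequalities for Nonnegative Matrices}
Let $H$ be symmetric, nonnegative and irreducible, with Perron root $\lambda_{\max}(H)$ and unit Perron vector $a$. Friedland and Karlin \cite{FK} proved that for positive $v$,
\begin{equation}\label{fk}
\lambda_{\max}(\mathrm{diag}(v)H)\ge\lambda_{\max}(H)\prod_k v_k^{a_k^2},
\end{equation}
a statement closely tied to Kingman's convexity theorem \cite{Kingman}. They also showed that the geometric mean can be replaced by the arithmetic mean $\sum_k a_k^2v_k$ when $H$ is positive definite. This is the closest earlier result to ours, and (\ref{main}) can be deduced from it for positive definite windows. However, rectangular windows are not positive definite, and truncated Gaussian and Epanechnikov windows need not be. These are the windows named in \cite{PCV}. They call for a mean between the geometric and the arithmetic one.

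Our bound on how far a window is from positive definite uses the weight-shifting argument of Motzkin and Straus \cite{MS}. The resulting constant $2$ is the one in the inequality $P(|X+Y|\le1)<2P(|X-Y|\le1)$ for i.i.d.\ variables \cite{SW}, which was extended through packing numbers in \cite{LM}. For zero-one windows, the quadratic estimate inside Lemma~\ref{l2} is a weighted relative of the Laplacian eigenvalue bound of Liu and Ning \cite{LN}. We claim no novelty for these combinatorial estimates.

\section{Problem Formulation}\label{s3}

\subsection*{Signal model}
A signal is a real, finitely supported sequence on $\mathbb Z^n$. Products, quotients and powers of signals are taken entrywise, and $x_\pm=\max(\pm x,0)$. A \emph{window} is a signal $h\ge0$ with $h[k]=h[-k]$ and $h[0]=1$. We write $H_{kl}=h[k-l]$. The window is \emph{unimodal} if $n=1$ and $h[k]$ is nonincreasing in $|k|$. It is \emph{rectangular} if it is the indicator of a cube $\{\|k\|_\infty\le R\}$ with integer $R$.

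For an exponent $q\ge1$, define
\begin{equation}
\sigma_y=(h*|y|^q)^{1/q},\qquad \cN(y)=y/\sigma_y,
\end{equation}
with $0/0=0$. RFN is the case $q=2$, which we assume unless $q$ is mentioned.

Two sites $k,l$ are \emph{adjacent} if $H_{kl}>0$. A \emph{pulse} is a nonzero signal $d$ whose support $V$ is connected under this relation. Its receptive field is $V^+=V+\supp h$. The dictionary is a finite family of pairwise nonproportional pulses $d_j$, for example shifts of a few filters. We observe
\begin{equation}\label{model}
y=\sum_{i\in K}x_id_i+e,\qquad x_i\ne0,
\end{equation}
where $e$ is noise, and we wish to find $K$.

\begin{definition}[Matched Filter]
A nonzero signal $f$ is \emph{matched} to $d$ if $f^T\cN(y)\le f^T\cN(d)$ for every signal $y$.
\end{definition}

This property is necessary for a selective detector. If a test $|f^T\cN(y)|\ge\beta$ accepts $d$ and neither $f$ nor $-f$ is matched to $d$, then some other shape passes the test with a larger margin than $d$ does.

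\section{Proposed Method}\label{s4}

\subsection{Matched RFN Thresholding}

\begin{definition}[Envelope-Weighted Filter]
For a nonzero signal $d$, let $C_d=\sum_kd^2[k]\sigma_d^2[k]$ and
\begin{equation}\label{filter}
f_d=\frac{d\,\sigma_d^3}{C_d},\qquad w_d=\frac{d^2\sigma_d^2}{C_d}.
\end{equation}
Thus $w_d$ is a probability vector and $f_d^T\cN(d)=1$.
\end{definition}

Algorithm~\ref{alg} is the detection step of \cite{PCV}, including its clipping rule, with each atom replaced by the filter (\ref{filter}). Shifting $d$ shifts $f_d$, so the scores are still computed by convolutions.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{signal $y$, atoms $d_j$, window $h$, clipping level $0<\tau\le1$, threshold $\beta$}
precompute $f_{d_j}$ by (\ref{filter})\;
$\tilde\sigma[k]=\sigma_y[k]$ if $\sigma_y[k]\ge\tau$, and $\tilde\sigma[k]=1$ otherwise\;
\Output{$\hat K=\{j:|f_{d_j}^T(y/\tilde\sigma)|\ge\beta\}$}
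\caption{Matched RFN Thresholding}\label{alg}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}[The Matched Filter for RFN]\label{t1}
Let $h$ be unimodal and let $d$ be a nonzero signal.
\begin{enumerate}
\item $|f_d^T\cN(y)|\le1$ for every signal $y$.
\item If $d$ is a pulse, equality holds if and only if $y$ agrees on $V^+$ with a nonzero multiple of $d$.
\item If $d$ is a pulse, the filters matched to $d$ are exactly the positive multiples of $f_d$.
\end{enumerate}
\end{theorem}
\textit{Proof:} see Appendix A.

With these filters, the conclusion of \cite[Thm.~2]{PCV} holds for the exact, unclipped normalization and for every dictionary.

\begin{corollary}[Separated Pulses]\label{c1}
Let $h$ be unimodal and $e=0$. Suppose that the supports of the atoms $d_i$, $i\in K$, are pairwise disjoint and nonadjacent. Then $|f_{d_j}^T\cN(y)|=1$ for $j\in K$ and $|f_{d_j}^T\cN(y)|<1$ for $j\notin K$, whatever the amplitudes and the coherence.
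\end{corollary}
\textit{Proof:} see Appendix A.

The correspondence between pulses and filters can be reversed. This identifies the waveform that an arbitrary filter, such as a trained one, actually detects.

\begin{theorem}[Every Filter Is a Matched Filter]\label{t2}
Let $h$ be unimodal. For every nonzero signal $f$ there is exactly one signal $d$ with $d\sigma_d^3=f$. It is found by a convex minimization, and $\max_yf^T\cN(y)=C_d$.
\end{theorem}
\textit{Proof:} see Appendix B.

To see how far Theorem~\ref{t1} extends, we need one constant attached to the window.

\begin{definition}[Window Index]
For a finite nonempty set $V$, let $\kappa_V$ be the least $\kappa$ such that
\begin{equation}\label{kappa}
2\,b^THc\le\kappa\,(b^THb+c^THc)
\end{equation}
for all $b,c\ge0$ supported in $V$. Let $\kappa(h)=\sup_V\kappa_V$.
\end{definition}

Taking $b=c$ shows that $\kappa_V\ge1$. Expanding $(b-c)^TH(b-c)$ shows that $\kappa(h)=1$ exactly when $H$ is positive semidefinite.

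\begin{theorem}[The Critical Exponent]\label{t3}
Let $h$ be any window on $\mathbb Z^n$ and let $q\ge1$. Every pulse has a matched filter if and only if
\begin{equation}
q\ge\kappa(h).
\end{equation}
In that case $\mathrm{sgn}(d)|d|^{q-1}\sigma_d^{q+1}$ is matched to $d$. Every unimodal window has $\kappa_V<2$ for all $V$. Every rectangular window with $R\ge1$ has $\kappa(h)=2^n$.
\end{theorem}
\textit{Proof:} see Appendix C.

Hence $2$ is the smallest exponent that works for all unimodal windows, and the running absolute mean does not work. For images, a square window requires $q\ge4$, whereas a positive semidefinite window, such as a product of triangular windows, works for every $q\ge1$.

The argument does not use shift invariance, and it supplies the intermediate means between the two bounds of \cite{FK}.

\begin{corollary}[Power-Mean Friedland--Karlin Inequality]\label{c2}
Let $H$ be a finite symmetric nonnegative irreducible matrix with positive diagonal and unit Perron vector $a$. If (\ref{kappa}) holds with $\kappa=q$ for all $b,c\ge0$, then for every positive $v$,
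\begin{equation}
\lambda_{\max}(\mathrm{diag}(v)H)\ge\lambda_{\max}(H)\Big(\sum_ka_k^2v_k^{1/q}\Big)^{q}.
\end{equation}
\end{corollary}
\textit{Proof:} see Appendix C.

Every such matrix admits a finite $q$. The corollary therefore strictly improves (\ref{fk}) for these matrices whenever $v$ is not constant.

We turn to stability. The analysis in \cite{PCV} treats the RFN score as a correlation coefficient. For the filter $f_d$ there is a rigorous version of this idea. Let $\tilde\sigma\ge\sigma_y$ be any positive divisor, such as the one in Algorithm~\ref{alg}. For $k\in V=\supp d$, define
\begin{equation}
\rho[k]=\frac{(h*(dy))[k]}{\sigma_d[k]\,\tilde\sigma[k]},\qquad
\bar\rho=\sum_{k\in V}w_d[k]\rho[k].
\end{equation}
Where $\tilde\sigma[k]=\sigma_y[k]$, the number $\rho[k]$ is the correlation coefficient of $d$ and $y$ in the windowed inner product $\langle u,v\rangle_k=(h*(uv))[k]$.

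\begin{theorem}[Two-Sided Stability]\label{t4}
Suppose that $\kappa_V<2$, as holds for every unimodal or positive semidefinite window. For every signal $y$, the score $S=f_d^T(y/\tilde\sigma)$ satisfies
\begin{equation}\label{stab}
\frac{2-\kappa_V}{10}\,(1-\bar\rho)\ \le\ 1-S\ \le\ 7\,(1-\bar\rho).
\end{equation}
\end{theorem}
\textit{Proof:} see Appendix D.

The estimate is global: $y$ need not be close to $d$. Small perturbations of $d$ lower the score only at second order. An interferer of any strength lowers it by at most $14$ times the weight of the windows that it touches.

For the model (\ref{model}), we measure interference by
\begin{equation}
\eta=\max_{i\in K}\sum_{k\in\supp d_i}w_{d_i}[k]\,
\min\Big\{1,\frac{\sigma_{y-x_id_i}[k]+\tau}{|x_i|\,\sigma_{d_i}[k]}\Big\}^2 .
\end{equation}
For $j\notin K$ and $k\in\supp d_j$, let $\mu_j[k]$ be the cosine of the angle, in $\langle\cdot,\cdot\rangle_k$, between $d_j$ and the span of the true atoms. It is zero if no true atom meets that window. Put
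\begin{equation}
\bar\mu=\max_{j\notin K}\sum_{k\in\supp d_j}w_{d_j}[k]\,\mu_j[k].
\end{equation}
This local coherence does not depend on the amplitudes.

\begin{theorem}[Support Recovery with Overlap and Noise]\label{t5}
Let $\kappa=\max_j\kappa_{\supp d_j}<2$, and let $\sigma_e[k]\le\varepsilon$ for all $k$. If
\begin{equation}\label{cond}
1-\frac{2-\kappa}{10}\Big(1-\bar\mu-\frac\varepsilon\tau\Big)<\beta\le1-14\eta,
\end{equation}
then Algorithm~\ref{alg} returns $\hat K=K$. Moreover,
\begin{equation}\label{free}
\eta\le\omega+\frac{(\varepsilon+\tau)^2}{|x|_{\min}^2}\,\max_{i\in K}\frac{\|d_i\|_2^2}{C_{d_i}},
\end{equation}
where $\omega$ is the maximum over $i\in K$ of the $w_{d_i}$-weight of the sites whose window meets another true atom.
\end{theorem}
\textit{Proof:} see Appendix E.

Neither $\bar\mu$ nor the bound (\ref{free}) involves $|x|_{\max}$. In contrast with (\ref{old}) and with \cite[Thms.~1 and 3]{PCV}, overlapping atoms may thus have an arbitrary amplitude ratio. Section~\ref{s5d} verifies the hypotheses in such a case.

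\section{Worked Examples}\label{s5}

\subsection{The Atom Is Not Its Own Matched Filter}\label{s5a}
Take $h=(1,1,1)$ and the unit-norm filters
\[
d=(1,1,1)/\sqrt3,\qquad d'=(\sqrt3,\sqrt2,\sqrt3)/\sqrt8 .
\]
Let $y$ be a positive multiple of $d$, large enough to avoid clipping. Then $\cN(y)=(\sqrt3,\sqrt2,\sqrt3)/\sqrt6$, and
\[
d^T\cN(y)=\frac{1+\sqrt6}{3}<\frac2{\sqrt3}=d'^T\cN(y).
\]
When the atoms themselves are used as filters, every threshold that accepts the true atom also accepts the false one.

\subsection{Pulses Without a Matched Filter}
Take $h=(1,1,1)$, $q=1$ and $d=(1,1,1)$. By Lemma~\ref{l4}, a matched filter would be proportional to $(4,9,4)$ on the support. This filter gives $d$ the score $7$, but it gives $(0,1,0)$ the score $9$.

For images, take $q=2$ and the $3\times3$ rectangular window. Let $b$ equal $1$ on $\{0,2\}\times\{0,2,4\}$ and let $c$ equal $2$ on $\{1\}\times\{1,3\}$, with zeros elsewhere. Then $2b^THc=32$, while $2(b^THb+c^THc)=28$. By the argument in Appendix C, the eight-pixel pulse $\sqrt{b+c}$ has no matched filter.

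\subsection{The Ricker Wavelet}
Table~\ref{tab} evaluates (\ref{filter}) for the $25$~Hz Ricker wavelet sampled at $4$~ms and truncated to $|k|\le12$. The window is $h[k]=e^{-k^2/8}$ for $|k|\le8$, one of the choices in \cite[Table~II]{PCV}. The main lobe narrows, and the depth of the side lobe falls from $0.44$ to $0.12$. Both changes agree with the description of the trained kernel in \cite{PCV}. The agreement is qualitative, and we do not claim that training converges to $f_d$.

\begin{table}[t]
\centering
\caption{The Ricker wavelet and its matched filter. Both are even.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$k$&0&1&2&3&4&5\\\hline
$d[k]$&1&0.73&0.14&$-0.32$&$-0.44$&$-0.33$\\\hline
$f_d[k]/f_d[0]$&1&0.64&0.09&$-0.12$&$-0.10$&$-0.04$\\\hline
\end{tabular}
\end{table}

\subsection{Overlapping Pulses with Arbitrary Amplitudes}\label{s5d}
Fix $0<\zeta<1$. Let $d_j[k]=\zeta^{(k-j)^2}$ for $|k-j|\le M$, and zero elsewhere. The coherence is close to $1$ when $\zeta$ is close to $1$ and $M$ is large. Take $h=(\frac12,1,\frac12)$, which is positive semidefinite, so that $\kappa=1$. Suppose that the spikes are at least $M+\Delta$ apart, where $3\le\Delta\le M$.

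For $j\notin K$, consider the window centered at $j$, in which $d_j$ equals $(\zeta,1,\zeta)$. Its weight $w_{d_j}[j]$ is at least some $w_0(\zeta)>0$, and it meets at most two true atoms.
\begin{itemize}
\item If it meets none, then $\mu_j[j]=0$.
\item If it meets one, then one end sample of that atom in the window is at most $\zeta^4$ times the other.
\item If it meets two, they lie on opposite sides of $j$, each at distance at least $\Delta-1$. As $\Delta\to\infty$, their span in the window tends uniformly to that of $(1,0,0)$ and $(0,0,1)$.
\end{itemize}
For large $\Delta$ we get $\mu_j[j]\le\mu_0(\zeta)<1$ in every case, and so $1-\bar\mu\ge w_0(1-\mu_0)$.

If $i\in K$ and the window at $k$ meets another true atom, then $|k-i|\ge\Delta-1$. Hence $\omega\to0$ as $\Delta\to\infty$, uniformly in $M$.

By Theorem~\ref{t5}, there are $\Delta$, $\beta$ and $c_0>0$, depending only on $\zeta$, such that recovery is exact whenever $\varepsilon\le c_0\tau$ and $\tau\le c_0|x|_{\min}$. For large $M$, neighboring pulses may overlap by almost half their length, with any amplitude ratio. The hypothesis $s=1$ of \cite[Thm.~2]{PCV} would require spacing $2M+3$.

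The spacing $M+\Delta$ is optimal up to the additive constant. Indeed, $\cN(A(d_{-M}+d_M)+d_0)\to\cN(d_{-M}+d_M)$ as $A\to\infty$. At spacing $M$, therefore, no filter applied after RFN detects $d_0$ with a margin independent of the amplitudes.

\section{Conclusions}\label{s6}
After RFN with a unimodal window, the filter matched to a pulse $d$ is $d\sigma_d^3$. In general, matched filters exist for all pulses exactly when the normalization exponent is at least the window index. Using them gives exact guarantees for the detection step of \cite{PCV} at no extra cost.

Our results concern this one step, and the constants in Theorem~\ref{t5} are conservative. We have not studied later iterations, performance on field data, or optimality under a statistical noise model. It would also be interesting to find conditions under which a trained RFN network learns $f_d$.

\section*{Appendix A}
\textbf{Proof of Theorem 1 and Corollary 1}

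In the appendices, entries are written as subscripts. Lemmas \ref{l2}--\ref{l4} hold for every window and every $q\ge1$. We put $\gamma=(q+1)/2$.

\begin{lemma}\label{l1}
A rectangular window on $\mathbb Z^n$ has $\kappa_V\le2^n$. A unimodal window has $\kappa_V\le2\cos\frac{\pi}{|V|+2}<2$.
\end{lemma}
\begin{proof}
First let $h$ be rectangular, and put
\begin{equation}\label{F}
F_\kappa(b,c)=\kappa(b^THb+c^THc)-2b^THc .
\end{equation}
Suppose that $k\ne l$ are adjacent sites in $\supp b$. Since $H_{kk}+H_{ll}-2H_{kl}=0$, the function $F_\kappa$ is affine in the amount of mass moved from $b_k$ to $b_l$. We can therefore empty one of these two sites without increasing $F_\kappa$. The same applies to $c$. It thus suffices to prove $F_\kappa\ge0$ when neither $B=\supp b$ nor $B'=\supp c$ contains two distinct adjacent sites. In that case
\[
F_\kappa=\kappa(\|b\|_2^2+\|c\|_2^2)-2b^THc,
\]
which is nonnegative if $\kappa$ is at least the operator norm of the submatrix $H_{B,B'}$.

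The window around a site is a union of $2^n$ cubes of side $R$. Each contains at most one site of $B$ and at most one of $B'$. The row and column sums of $H_{B,B'}$ are thus at most $2^n$, and so is its norm.

Now let $n=1$. A site of $B\cap B'$ is adjacent to no other site of $B\cup B'$, so it gives a block of norm $1$. Two distinct adjacent sites $k\in B$ and $l\in B'$ are consecutive in $B\cup B'$, because a site between them would be adjacent to both. The remaining sites therefore form disjoint paths with at most $|V|$ vertices. A path with $m$ vertices has adjacency norm $2\cos\frac\pi{m+1}$. All blocks thus have norm at most $2\cos\frac\pi{|V|+2}$.

Finally, a unimodal window is a nonnegative combination of rectangular ones, and (\ref{kappa}) is linear in $h$.
\end{proof}

\begin{lemma}\label{l2}
If $q\ge\kappa_V$, then
\[
\Psi(x)=\sum_{k,l\in V}H_{kl}(x_kx_l)^\gamma
\]
is convex on $[0,\infty)^V$. If $q>\kappa_V$, its Hessian is positive definite on $(0,\infty)^V$.
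\end{lemma}
\begin{proof}
Let $x>0$ and $g\in\mathbb R^V$. Put $a=x^\gamma$, $b=ag_+$ and $c=ag_-$. The second derivative of $t\mapsto\Psi(x(1+tg))$ at $t=0$ is
\begin{align*}
&\frac\gamma2\sum_{k,l}H_{kl}a_ka_l\big[(q-1)(g_k^2+g_l^2)+2(q+1)g_kg_l\big]\\
&\ge\gamma\sum_{k,l}H_{kl}a_ka_l\big[(q-1)|g_kg_l|+(q+1)g_kg_l\big]\\
&=2\gamma\big[q(b^THb+c^THc)-2b^THc\big]\\
&\ge2\gamma(q-\kappa_V)(b^THb+c^THc).
\end{align*}
The last factor is positive when $g\ne0$. Convexity extends to the boundary by continuity.
\end{proof}

\begin{lemma}\label{l3}
Let $a\ge0$ have support $V$, let $u\ge0$ be a signal, and let $q\ge\kappa_V$. For $k\in V$ put
\[
r_k=\Big(\frac{u_k\,(Ha)_k}{a_k\,(Hu)_k}\Big)^{1/q},
\]
with $r_k=0$ if $u_k=0$. Then
\begin{equation}\label{key}
T:=\sum_{k\in V}a_k(Ha)_k\,r_k\ \le\ a^THa=:C .
\end{equation}
If $q>\kappa_V$ and $V$ is connected, equality forces $u$ to agree on $V^+$ with a positive multiple of $a$.
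\end{lemma}
\begin{proof}
Let $\xi=ar^\gamma$ on $V$ and $\xi=0$ elsewhere. We bound $\xi^TH\xi$ from both sides.

The upper bound is Schur's test. On $\supp\xi$ we have $u>0$, and $2\xi_k\xi_l\le\xi_k^2u_l/u_k+\xi_l^2u_k/u_l$. Therefore
\begin{equation}\label{up}
\xi^TH\xi\le\sum_{k\in\supp\xi}\xi_k^2\,\frac{(Hu)_k}{u_k}=T,
\end{equation}
because $\xi_k^2=a_k^2r_k^{q+1}$ and $(Hu)_k/u_k=(Ha)_k/(a_kr_k^q)$.

For the lower bound, $\xi^TH\xi=\Psi(a^{1/\gamma}r)$ is a convex function of $r$ by Lemma~\ref{l2}. At $r=\mathbf1$ its value is $C$ and its partial derivatives are $(q+1)a_k(Ha)_k$. The tangent plane gives
\begin{equation}\label{low}
\xi^TH\xi\ge C+(q+1)(T-C).
\end{equation}
Together, (\ref{up}) and (\ref{low}) give $q(T-C)\le0$.

If $T=C$, both are equalities. When $q>\kappa_V$, the Hessian at $\mathbf1$ is positive definite, so equality in (\ref{low}) forces $r=\mathbf1$ and $\xi=a$. Equality in (\ref{up}) then forces $u=0$ on $V^+\setminus V$, and $u_k/a_k=u_l/a_l$ for adjacent $k,l\in V$. Since $V$ is connected, $u/a$ is constant on $V$.
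\end{proof}

For a pulse $d$ with support $V$, put $a=|d|^q$ and, for $k,l\in V$,
\begin{equation}\label{P}
w_k=\frac{a_k(Ha)_k}{a^THa},\qquad P_{kl}=\frac{H_{kl}a_l}{(Ha)_k}.
\end{equation}
The matrix $P$ is stochastic and irreducible, and $w_kP_{kl}=w_lP_{lk}$. For general $q$, define $f_d=w/\cN(d)$ on $V$ and $f_d=0$ elsewhere. This is a positive multiple of $\mathrm{sgn}(d)|d|^{q-1}\sigma_d^{q+1}$, and it equals (\ref{filter}) when $q=2$.

\begin{lemma}\label{l4}
A filter matched to a pulse $d$ agrees on $V$ with a positive multiple of $f_d$.
\end{lemma}
\begin{proof}
Let $f$ be matched to $d$, and put $m_k=f_k\cN(d)_k$. For $\phi>0$ on $V$ and $y=d\phi^{1/q}$,
\begin{equation}\label{phi}
f^T\cN(y)=\sum_{k\in V}m_k\Big(\frac{\phi_k}{(P\phi)_k}\Big)^{1/q}.
\end{equation}
This is maximal at $\phi=\mathbf1$, so its gradient vanishes there, that is, $m^T(I-P)=0$. By irreducibility, $m$ is a multiple of $w$. The multiple is $f^T\cN(d)\ge f^T\cN(f)>0$.
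\end{proof}

We now prove Theorem~\ref{t1}. Here $q=2>\kappa_V$ by Lemma~\ref{l1}. Apply Lemma~\ref{l3} with $a=d^2$ and $u=y^2$. For $k\in V$,
\begin{equation}\label{sign}
(f_d)_k\,\cN(y)_k=\mathrm{sgn}(d_ky_k)\,w_kr_k,
\end{equation}
so (\ref{key}) gives part 1. For a pulse, equality requires $|y|$ to be a positive multiple of $|d|$ on $V^+$, and all the signs in (\ref{sign}) to agree. Conversely, $\cN(y)$ on $V$ depends only on $y$ on $V^+$. This proves part 2.

For part 3, by Lemma~\ref{l4} it remains to show that a matched filter vanishes at each $l\notin V$. Change the $l$th sample of $d$ from $0$ to $t$. The normalized entries on $V$ change by $O(t^2)$, the entry at $l$ becomes $t/\sqrt{\sigma_d^2[l]+t^2}$, and all others remain zero. If $f_l\ne0$, a small $t$ with the sign of $f_l$ increases the score, which is impossible. \qed

In Corollary~\ref{c1}, the supports $V_i$ of the true atoms are the connected components of $\supp y$. The signal $y$ agrees on $V_j^+$ with a nonzero multiple of $d_j$ exactly when $V_j$ is such a component and $y$ is proportional to $d_j$ on it. The atoms are pairwise nonproportional, so this means $j\in K$. \qed

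\section*{Appendix B}
\textbf{Proof of Theorem 2}

A solution $d$ must have the same support $V$ and the same signs as $f$. Put $x=|d|^{4/3}$ and take $\Psi$ with $\gamma=3/2$. Then
\[
\partial_k\Psi(x)=3x_k^{1/2}(Hx^{3/2})_k=3\big(|d_k|\,\sigma_d^3[k]\big)^{2/3}.
\]
Solutions therefore correspond to the critical points in $(0,\infty)^V$ of
\[
J(x)=\Psi(x)-3\sum_{k\in V}|f_k|^{2/3}x_k .
\]
Since $\Psi(x)\ge\sum_kx_k^3$, the function $J$ attains a minimum on $[0,\infty)^V$. The minimizer is interior, because $\partial_kJ<0$ wherever $x_k=0$. By Lemmas \ref{l1} and \ref{l2}, $J$ is strictly convex in the interior, so there is no other critical point. Finally, $f=C_df_d$, and Theorem~\ref{t1} gives the maximal score. \qed

\section*{Appendix C}
\textbf{Proof of Theorem 3 and Corollary 2}

If $q\ge\kappa(h)$, apply Lemma~\ref{l3} with $a=|d|^q$ and $u=|y|^q$. Identity (\ref{sign}) still holds, so $f_d$ is matched to $d$.

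Now let $q<\kappa(h)$. With $F_q$ defined by (\ref{F}), there are $b,c\ge0$ such that
\[
F_q(b,c)=(b-c)^TH(b-c)+(q-1)(b^THb+c^THc)<0 .
\]
Subtracting $\min(b,c)$ from both vectors does not increase this expression, so we may take their supports to be disjoint. The expression is additive over the connected components of $V=\supp(b+c)$, so we may also take $V$ to be connected.

Put $a=b+c$, $d=a^{1/q}$ and $g=(b-c)/a\in\{\pm1\}^V$. The matrix $P$ of (\ref{P}) is self-adjoint for $\langle g,g'\rangle_w=\sum_kw_kg_kg_k'$. We have $\langle g,g\rangle_w=1$ and
\[
2F_q(b,c)=a^THa\,\big[q-1+(q+1)\langle g,Pg\rangle_w\big].
\]
Hence $P$ has an eigenvalue $\lambda$ with $q-1+(q+1)\lambda<0$. In particular $\lambda<0$, so a corresponding unit eigenvector $v$ satisfies $\sum_kw_kv_k=0$. Substituting $\phi=\mathbf1+tv$ and $f=f_d$ in (\ref{phi}) gives
\begin{multline*}
\sum_kw_k\Big(\frac{1+tv_k}{1+t\lambda v_k}\Big)^{1/q}\\
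=1-\frac{(1-\lambda)\,[q-1+(q+1)\lambda]}{2q^2}\,t^2+O(t^3).
\end{multline*}
For small $t\ne0$ this exceeds $1=f_d^T\cN(d)$. These test signals are supported on $V$, so by Lemma~\ref{l4} no filter is matched to $d$.

The upper bounds on the index are Lemma~\ref{l1}. For the lower bound for rectangular windows, let $b$ and $c$ be the indicators of $2R\{0,\dots,m\}^n$ and $R\mathbf1+2R\{0,\dots,m-1\}^n$. Then $b^THb=(m+1)^n$, $c^THc=m^n$ and $b^THc=2^nm^n$. Letting $m\to\infty$ gives $\kappa(h)\ge2^n$. \qed

For Corollary~\ref{c2}, note that Lemmas \ref{l2} and \ref{l3} use only that $H$ is symmetric and nonnegative with positive diagonal. Apply (\ref{key}) to the Perron vector $a$ of $H$ and the Perron vector $u$ of $\mathrm{diag}(v)H$. Then $a_k(Ha)_k/C=a_k^2$ and
\[
r_k^q=v_k\,\lambda_{\max}(H)/\lambda_{\max}(\mathrm{diag}(v)H).
\]
Rearranging $\sum_ka_k^2r_k\le1$ gives the claim. \qed

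\section*{Appendix D}
\textbf{Proof of Theorem 4}

We use two scalar inequalities, valid for $x,x'\ge0$ and $p>1$:
\begin{align}
(\sqrt x-\sqrt{x'})^2&\le\tfrac54\big[(x-1)^2+(x'-1)^2\big],\label{e1}\\
(p-1)(\sqrt x-1)^2&\le x^p-1-p(x-1).\label{e2}
\end{align}
For (\ref{e1}), if $x$ and $x'$ lie on the same side of $1$, then $|\sqrt x-\sqrt{x'}|\le\max(|x-1|,|x'-1|)$. If $x\le1\le x'$, then $\sqrt{x'}-\sqrt x\le(1-x)+\frac12(x'-1)$, and the Cauchy--Schwarz inequality applies. For (\ref{e2}), convexity gives $t^{-2(p-1)}\ge1-2(p-1)(t-1)$ for $t>0$. Put $t=x^{-1/2}$, multiply by $x$ and rearrange. The case $x=0$ is an equality.

Let $(X,Y)$ be a random pair that takes the value $(k,l)\in V^2$ with probability $H_{kl}d_k^2d_l^2/C_d$. The pair is exchangeable, and both marginals are $w_d$. On $V$ define
\[
\psi=y/d,\qquad t=\tilde\sigma/\sigma_d,\qquad z=\psi/t,
\]
and put $\alpha=\psi_Y/t_X$ and $\alpha'=\psi_X/t_Y$. These two variables have the same law. Conditioning on $X$ gives
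\begin{equation}\label{mom}
\E z_X=S,\qquad\E\alpha=\bar\rho,\qquad\E\alpha^2\le1,
\end{equation}
where the last bound uses $\sum_{l\in V}H_{kl}y_l^2\le\tilde\sigma_k^2$.

Apply Lemma~\ref{l3} to $a=d^2$ and $u=y^2$, this time with the exponent $\kappa_V$. Since $\tilde\sigma\ge\sigma_y$, we obtain
\begin{equation}\label{pm}
\E|z_X|^p\le1,\qquad p=2/\kappa_V>1 .
\end{equation}
By (\ref{mom}) and (\ref{pm}), $\E|\alpha|\le1$ and $\E|z_X|\le1$.

The two sides of (\ref{stab}) are linked by the identity $\alpha_+\alpha'_+=(z_X)_+(z_Y)_+$. Let $G$ be the expectation of the square root of this product. The arithmetic--geometric mean inequality gives $G\le\E\alpha_+$ and $G\le\E(z_X)_+$. Writing $x=2x_+-|x|$, we conclude that
\begin{equation}\label{G}
1-S\le2(1-G),\qquad1-\bar\rho\le2(1-G).
\end{equation}

By (\ref{mom}), $\E(\alpha_+-1)^2\le\E(\alpha-1)^2\le2(1-\bar\rho)$. Using (\ref{e1}),
\[
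G=\E\alpha_+-\tfrac12\E\Big(\sqrt{\alpha_+}-\sqrt{\alpha'_+}\Big)^2\ge\bar\rho-\tfrac52(1-\bar\rho).
\]
Thus $1-G\le\frac72(1-\bar\rho)$, and (\ref{G}) gives the upper bound in (\ref{stab}).

By (\ref{e2}), (\ref{pm}) and $\E(z_X)_+\ge S$,
\[
\E\big(\sqrt{(z_X)_+}-1\big)^2\le\frac p{p-1}(1-S)=\frac{2(1-S)}{2-\kappa_V}.
\]
Using $(x-x')^2\le2(x-1)^2+2(x'-1)^2$, we get
\begin{align*}
G&=\E(z_X)_+-\tfrac12\E\big(\sqrt{(z_X)_+}-\sqrt{(z_Y)_+}\big)^2\\
&\ge S-\frac{4(1-S)}{2-\kappa_V}.
\end{align*}
Since $2-\kappa_V\le1$, it follows that $1-G\le5(1-S)/(2-\kappa_V)$. Now (\ref{G}) gives the lower bound in (\ref{stab}). \qed

\section*{Appendix E}
\textbf{Proof of Theorem 5}

Because $\tau\le1$, the clipped divisor satisfies $\tilde\sigma\ge\max(\sigma_y,\tau)$. Theorem~\ref{t4} therefore applies to every atom, for both $y$ and $-y$.

Let $i\in K$. Changing the sign of $y$ if needed, assume $x_i>0$. For $k\in\supp d_i$ put
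\[
\delta_k=\frac{\sigma_{y-x_id_i}[k]+\tau}{x_i\,\sigma_{d_i}[k]}.
\]
If $\delta_k<1$, the triangle inequality gives $\sigma_y[k]>\tau$, so there is no clipping at $k$. In that window, $y$ is within relative distance $\delta_k$ of $x_id_i$, so $\rho[k]\ge\sqrt{1-\delta_k^2}\ge1-\delta_k^2$. If $\delta_k\ge1$, we use $\rho[k]\ge-1$. Hence $1-\bar\rho\le2\eta$, and Theorem~\ref{t4} gives $S\ge1-14\eta\ge\beta$.

Let $j\notin K$ and $k\in\supp d_j$. In the window at $k$, write $d_j/\sigma_{d_j}[k]=v+v'$, where $v$ lies in the span of the true atoms and $v'$ is orthogonal to that span. The norm of $v$ is $\mu_j[k]$, and that of $v'$ is at most $1$. Hence
\[
|\rho[k]|=\frac{|\langle v,y\rangle_k+\langle v',e\rangle_k|}{\tilde\sigma[k]}\le\mu_j[k]+\frac\varepsilon\tau .
\]
Thus $|\bar\rho|\le\bar\mu+\varepsilon/\tau$. The lower bound in (\ref{stab}), applied to $y$ and to $-y$, together with (\ref{cond}), gives $|S|<\beta$. This proves $\hat K=K$.

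For (\ref{free}), the sites whose window meets another true atom contribute at most $\omega$ to $\eta$. At each remaining site, $\sigma_{y-x_id_i}[k]\le\varepsilon$. Summing over these sites and using $w_{d_i}/\sigma_{d_i}^2=d_i^2/C_{d_i}$ gives the second term. \qed

\end{document}
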